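# Prescribed Trajectories in John Ellipsoid Approximation: The Worst Case of Every Averaging Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cohen, Cousins, Lee and Yang approximate the John ellipsoid of $\{x:\|Ax\|_\infty\le1\}$, $A\in\mathbb R^{n\times d}$, within a factor $(n/d)^{1/T}$ by uniformly averaging $T$ steps of a leverage-score iteration. Li, Yu, Jiang, Gao and Han gave an instance on which this average is exponentially slower than averages that discard the early iterates. We ask which trajectories the iteration can have, and find that almost anything is possible. Every finite sequence of centered ellipsoids occurs exactly as a section of the iterates of a matrix whose size is polynomial in the length, dimension and range of the sequence. Up to closure, the weights of a single row obey one elementary inequality and no other law.

This determines the high-dimensional worst case of weighted averaging. For nondecreasing weights it is essentially $(n/d)^{1/T}$ times the ratio of their arithmetic and geometric means. The uniform average is the unique optimal rule with positive weights, and the worst case of linear weights tends to $e/2$ instead of $1$. Any rule that converges geometrically on the instance of Li et al. loses a factor $n^{\Omega(1)}$ on some matrix with $n=128d=\mathrm{poly}(T)$.

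## 1 Introduction

Let $A\in\mathbb R^{n\times d}$ be a matrix of rank $d$ with rows $a_1,\dots,a_n$. For weights $w\ge0$ put
$$
M(w)=\sum_iw_ia_ia_i^\top,\qquad v_i(w)=a_i^\top M(w)^{-1}a_i,\qquad \Gamma(w)=\max_iv_i(w).
$$
If $\sum_iw_i=d$ and $\Gamma(w)\le1+\varepsilon$, then $\{x:x^\top M(w)x\le1\}$ is a *$(1+\varepsilon)$-John ellipsoid* of the polytope $\{\|Ax\|_\infty\le1\}$. A standard way to find such weights is Titterington's multiplicative iteration [Tit76],
$$
w_i^{(1)}=\frac dn,\qquad w_i^{(t+1)}=w_i^{(t)}\,v_i(w^{(t)}).\tag{1.1}
$$
Cohen, Cousins, Lee and Yang [CCLY19] proved that the uniform average of the first $T$ iterates has $\Gamma\le(n/d)^{1/T}$. Later algorithms with cheaper steps rest on this bound [WY24, CLS+25].

**The choice of average.** Li, Yu, Jiang, Gao and Han [LYJ+26] exhibit a $4\times2$ matrix $A_\star$ on which the iterates converge geometrically while their uniform average has error $\Theta(1/T)$. They point out that suffix or weighted averages avoid this *averaging barrier*. Whether those averages keep the worst-case guarantee is a separate matter. The proof in [CCLY19] uses just one fact about the trajectory: the scores of a row have product at most $n/d$. One might expect a monotone ascent method to satisfy much more, for example that its scores settle down after a few steps. So we ask: *which trajectories can the iteration (1.1) have?*

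**Our answer: the iterates can be prescribed.** In polynomial dimension there is no such additional regularity. A bundle of ordinary rows can imitate a single row whose weight at each step is chosen in advance. This reduces the worst case over matrices to a convex program in $T$ variables.

### 1.1 Our results

Our first result concerns the ellipsoids.

**Theorem 1.1** (Prescribed ellipsoids; informal, see Theorem 3.4). *For any $k\times k$ matrices $I\preceq Y_1,\dots,Y_T\preceq KI$, there is a matrix with $k\cdot\mathrm{poly}(K,T)$ rows and columns for which each $M(w^{(t)})$ is block diagonal with first block exactly $Y_t$.*

For one row we obtain a characterization, valid at every aspect ratio $n/d\ge2$.

**Theorem 1.2** (The trajectories of a row; informal, see Theorem 4.2). *The weights $w_t\in(0,1)$ of a row always satisfy*
$$
\frac{w_{t+1}}{1-w_{t+1}}\ \ge\ w_t\cdot\frac{w_2}{1-w_2}\qquad(t\ge2).
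$$
*Every finite sequence satisfying these inequalities strictly is the weight sequence of a row of some matrix.*

An *averaging rule* is a probability vector $\lambda$ on $\{1,\dots,T\}$, fixed independently of $A$. Its output is $\bar w_\lambda=\sum_t\lambda_tw^{(t)}$. For $\lambda>0$ and $R\ge1$ define
$$
\Psi_R(\lambda)=\min_{\nu_1\ge\dots\ge\nu_T}\big\{\mathrm{KL}(\nu\,\|\,\lambda)+\nu_1\log R\big\},\tag{1.2}
$$
where $\nu$ ranges over nonincreasing probability vectors.

**Theorem 1.3** (The worst case of a rule; informal, see Theorem 5.2 and Corollary 5.3). *Every matrix satisfies $\log\Gamma(\bar w_\lambda)\le\Psi_{n/d}(\lambda)$. When $d$ and $n/d$ are large enough, some matrix reaches this bound with $n/d$ replaced by $(1-\delta)n/d$. For nondecreasing $\lambda$,*
$$
e^{\Psi_{n/d}(\lambda)}=\Big(\frac nd\Big)^{1/T}\cdot\frac{\text{arithmetic mean of }\lambda}{\text{geometric mean of }\lambda}.
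$$

Our last result also covers rules with zero weights.

**Theorem 1.4** (The price of escaping the barrier; informal, see Theorem 6.2). *Let $\log n\lesssim k\le T/2$, with $n$ at least a fixed power of $T$. A rule with error $9^{-k}$ on $A_\star$ has worst-case factor $n^{\Omega(k/T)}$. Discarding the first $k$ iterates matches this trade-off up to constants in the exponents.*

| Rule | $\Gamma-1$ on $A_\star$ | Worst-case $\Gamma$ |
|---|---|---|
| Uniform | $\Theta(1/T)$ [LYJ+26] | at most $(n/d)^{1/T}$ [CCLY19] |
| $\lambda_t\propto t^a$, $a>0$ | $\Theta(T^{-a-1})$ | tends to $e^a/(a+1)$ (**this work**) |
| Discard $k$ iterates, $\log_2d\le k\le T/2$ | $e^{-\Theta(k)}$ | $n^{\Theta(k/T)}$ (**this work**) |
| Average the last half | $e^{-\Theta(T)}$ | $n^{\Theta(1)}$ (**this work**) |

*Table 1. Here $n/d$ is a suitable constant, $d$ is a sufficiently large fixed power of $T$, and $T\to\infty$. The middle column follows from Theorem 2.3, Lemma 6.1 and the convexity of $\Gamma$.*

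**Discussion of the results.** The upper bound in Theorem 1.3 is a short extension of the argument of [CCLY19]. The main contribution is the realization of trajectories and the lower bounds it gives. Our hard matrices depend on $T$, so the results are consistent with the fixed-instance rates of [LYJ+26]. They concern (1.1) in exact arithmetic and are not oracle lower bounds. The exponents in our size bounds are large, and we have not optimized them.

### 1.2 Technical overview

**Pulses (Section 3.1).** We first build a weight that is of order one at a chosen step $s$ and tiny at all other steps. A *clock* decays geometrically. A *switch* competes with it, losing weight at first and then recovering, until it saturates at step $s$. A third weight, the *pulse*, grows with the switch and collapses when the switch saturates.

**Virtual rows (Section 3.2).** Rows taken from a Hadamard matrix implement these recursions. The three kinds of rows have very different total weights, which makes the unwanted feedback small. Errors accumulate only polynomially in $T$. A positive combination of $T$ pulses approximates any positive sequence, and Brouwer's theorem removes the remaining error.

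**Bounded aspect ratio (Section 4).** The construction uses many repeated rows, so it is far too heavy at the uniform start unless $n/d$ is large. In electrical terms, it has a huge conductance at step 1. We place it in series with ordinary rows, where a huge conductance does no harm.

**Averages (Sections 5 and 6).** The score of an average is at most the weighted harmonic mean of the scores. Our matrices attain equality, and maximizing that harmonic mean is dual to (1.2).

### 1.3 Related work

**The multiplicative iteration.** Its monotone convergence is classical [Tit76, Yu10]. Zhao [Zha22] proves $O(1/T)$ objective rates for a general class of such methods. Chu and Li [CL26] bound the normalized log-determinant error of the last iterate by $\log(n/d)/T$. By convexity, all rules in Table 1 are therefore good for the objective, and the failures we find concern $\Gamma$ alone. For $\ell_p$ Lewis weights with $2<p<\infty$, Padmanabhan [Pad26] shows that the analogous iteration contracts a KL divergence by $1-2/p$, improving on [GSZ26]. Iteration (1.1) is the case $p=\infty$. On the Hadamard rows used below it reduces to Cover's portfolio iteration [Cov84].

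**Prescribed behavior.** The form of our question follows Greenbaum, Pták and Strakoš [GPS96], who showed that GMRES can have any nonincreasing residual curve. Andrade, Frongillo and Piliouras [AFP21] showed that replicator dynamics in matrix games can approximate very general dynamical systems. Deriving worst cases from a description of all possible trajectories is the idea behind performance estimation [DT14, THG17]. We know of no earlier result of this kind for (1.1).

**Nonuniform averaging.** Suffix averages [RSS12] and linear weights [LSB12] improve the worst-case rate of stochastic gradient descent on strongly convex problems. For the John guarantee they have the opposite effect.

## 2 Preliminaries

**Notation.** Throughout, $T\ge2$ and $R=n/d$. We write $[T]=\{1,\dots,T\}$, $\mathbf 1$ for the all-ones vector, and $\oplus$ for a block-diagonal sum. Logarithms are natural unless marked, and $\mathrm{KL}(\nu\|\lambda)=\sum_t\nu_t\log(\nu_t/\lambda_t)$. The letters $C,C_1,C_2\ge1$ denote absolute constants, and $C$ may change between statements. We call $M(w)$ the *information matrix* and $v_i(w)$ the *score* of row $i$.

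**Proposition 2.1** (Standard facts). *Let $w\ge0$ and $M(w)\succ0$.*

(a) *The numbers $w_iv_i(w)$ lie in $[0,1]$, sum to $d$, and are unchanged by rescaling $w$.*

(b) *Along (1.1), $v_i(w^{(t)})\ge v_i(\mathbf 1)=w_i^{(2)}$ and $\prod_{s\le t}v_i(w^{(s)})=R\,w_i^{(t+1)}\le R$.*

(c) *If $a_i\ne0$, then $1/v_i$ is concave. Hence $\Gamma$ is convex.*

*Proof.* The numbers in (a) are the diagonal entries of the orthogonal projection onto the range of $\mathrm{diag}(w)^{1/2}A$. Thus $w^{(t)}\le\mathbf 1$, which gives (b). For (c), use $1/v_i(w)=\min\{x^\top M(w)x:a_i^\top x=1\}$. ∎

It is convenient to fix $R\ge2$ first. The *run* of a matrix of full column rank is then iteration (1.1) started from $\mathbf 1/R$, whatever the shape of the matrix. We say the matrix has *size at most $S$* if it has at most $S$ columns and at most $RS$ rows.

**Lemma 2.2** (Padding). *Let $A_0$ have size at most $S$, and let $d\ge2S$ and $n=Rd$. There is an $n\times d$ matrix of rank $d$ that has $A_0$ as a diagonal block and whose iterates restrict to the run of $A_0$.*

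*Proof.* Add an identity block to reach $d$ columns. This uses at most $RS+d\le n$ rows, and we fill the rest with zeros. Different blocks evolve independently. ∎

**External results, restated.** Let $A_\star$ have rows $(2,0),(0,1),(1,1),(1,-1)$. Its optimal weights are $w^\star=(\frac23,0,\frac23,\frac23)$, with scores $(1,\frac34,1,1)$.

**Theorem 2.3** ([LYJ+26, Theorem 3.4 and its proof]). *On $A_\star$, the uniform average has $\Gamma-1=\Theta(1/T)$, while $\|w^{(t)}-w^\star\|=O(0.8^t)$.*

The scores are smooth near $w^\star$, so also $\Gamma(w^{(t)})=1+O(0.8^t)$.

## 3 Virtual rows

This section shows that rows with prescribed weights can be built from ordinary rows, and deduces Theorem 1.1.

**Definition 3.1** (Driven system). A *driven system* in $\mathbb R^k$ consists of ordinary rows $a_i$ and *virtual rows* $g_j$, which together span $\mathbb R^k$. Each virtual row comes with prescribed weights $y_{j,1},\dots,y_{j,T}>0$. The ordinary rows start at weight $1/R$ and evolve by
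$$
w_i^{(t+1)}=w_i^{(t)}\,a_i^\top X_t^{-1}a_i,\qquad X_t=\sum_iw_i^{(t)}a_ia_i^\top+\sum_jy_{j,t}\,g_jg_j^\top .
$$

### 3.1 A pulse at a chosen step

**Lemma 3.2** (Pulse). *Let $0<\eta\le1/(16T)$, $G=\eta^{-8}$ and $s\in[T]$. There are $\rho\in[G^{-2},1]$, $\gamma\in[G^{-1},1]$ and a positive solution of*
$$
x_{t+1}=\rho x_t,\qquad z_{t+1}=\frac{z_t}{x_t+z_t},\qquad p_{t+1}=\gamma p_t\Big(1+\frac1{x_t+z_t}\Big)\tag{3.1}
$$
*with the following properties for $t\ge1$.*

(a) *$x_t\le G$, $z_t\le1$ and $x_t+z_t\ge1/G$.*

(b) *$p_s\in[\frac13,1]$, and $p_t\le\eta$ for $t\ne s$.*

(c) *$x_1,z_1,p_1\ge G^{-3}$.*

*Proof.* Start the recursion at $t=-1$, with $x_{-1}=G$, $z_{-1}=1$, $p_{-1}=\eta$ and
$$
\rho=G^{-2/s},\qquad \gamma^{s+1}=\eta^{-1}\prod_{t=-1}^{s-1}(1+1/x_t)^{-1}.
$$

*Step 1: the switch.* The numbers $x_{-1},\dots,x_{s-1}$ decrease geometrically from $G$ to $1/G$. Put $P_t=\prod_{j=-1}^{t-1}x_j$ and $S_t=\sum_{j=-1}^t1/P_j$. Then $P_{-1}=P_s=1$ and $P_0=P_{s-1}=G$. Since $\log P_t$ is concave, $P_t\ge G$ for $0\le t\le s-1$. Hence $1\le S_t\le2+s/G\le3$ for $t\le s$.

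The recursion $1/z_{t+1}=1+x_t/z_t$ gives
$$
1/z_t=P_tS_t,\qquad x_t+z_t=z_t/z_{t+1}=x_tS_{t+1}/S_t.\tag{3.2}
$$
In particular $z_s\ge\frac13$. For $t\ge s$ we have $x_t\le1/G$, so $z_t\ge\frac13$ by induction. For $t<s$ we have $x_t\ge1/G$. This proves (a).

*Step 2: the constant $\gamma$.* Since $P_s=1$,
$$
\prod_{t=-1}^{s-1}(1+1/x_t)=\prod_{t=-1}^{s-1}\big(x_t^{1/2}+x_t^{-1/2}\big).
$$
Each factor on the right is at most $2\sqrt G$. The exponents $\log_Gx_t$ are equally spaced from $1$ to $-1$, so their absolute values average at least $\frac12$. The product is therefore at least $G^{(s+1)/4}$. Thus
$$
\frac1{2\sqrt G}\le\gamma\le\eta^{-1/2}G^{-1/4}=\eta^{3/2}\le\frac\eta4 .
$$

*Step 3: the pulse.* For $-1\le t\le s$ let $\tilde p_t=\eta\gamma^{t+1}\prod_{j=-1}^{t-1}(1+1/x_j)$. By (3.2), $\tilde p_t/S_t\le p_t\le\tilde p_t$. As $\tilde p_s=1$, we get $p_s\in[\frac13,1]$.

The sequence $\log\tilde p_t$ is convex, with $\tilde p_{-1}=\eta$ and $\tilde p_{s-1}=1/(\gamma(1+G))\le2/\sqrt G\le\eta$. So $p_t\le\eta$ for $t<s$. For $t\ge s$ we have $p_{t+1}\le4\gamma p_t\le\eta p_t$. This proves (b).

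Finally, $x_1=G\rho^2$, $z_1\ge(G+1)^{-2}$ and $p_1\ge\gamma^2\eta$ give (c). ∎

### 3.2 Exact implementation

**Proposition 3.3** (Virtual rows can be implemented). *Let $K\ge2$. Suppose the weights $y_1,\dots,y_T$ of each virtual row of a driven system satisfy*
$$
y_s\le Ky_t\quad(2\le s,t\le T),\qquad \Lambda:=Ry_1/y_2\ge(KT)^{C_1}.\tag{3.3}
$$
*Then each virtual row can be replaced by at most $\Lambda(KT)^{C_1}$ ordinary rows, using at most $(KT)^{C_1}$ new coordinates, so that the run of the resulting matrix has information matrix $X_t\oplus D_t$ for all $t\in[T]$. Here $D_t\succ0$ is diagonal. In particular, the original ordinary rows have the same weights as in the driven system through step $T+1$.*

*Proof.* We may take $K$ to be an integer, at the cost of increasing $C_1$.

*Step 1: reduction to one virtual row.* Fix a virtual row $g$ and let $q_t=g^\top X_t^{-1}g$, computed in the driven system. Since $X_t\succeq y_tgg^\top$, we have $q_t\le1/y_t$. We replace $g$ by rows $(\beta g,b)$, where $\beta$ is a scalar and $b$ lies in new coordinates reserved for $g$.

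It suffices to find vectors $(\beta,b)$ with the following property. Start their weights at $1/R$, and at step $t$ multiply each weight by $\beta^2q_t+b^\top D_t^{-1}b$, where $D_t$ is the weighted sum of the matrices $bb^\top$. We require that the information matrix of these vectors be the positive diagonal matrix $(y_t)\oplus D_t$ for every $t\in[T]$.

Indeed, suppose this is done for each virtual row. By induction on $t$, the full information matrix is block diagonal with first block $X_t$, and the multipliers above are the true scores.

Now multiply the initial weights by $y_2/y_1$ and $q_1$ by $y_1/y_2$. This leaves all later weights unchanged and turns the first target $y_1$ into $y_2$. We may therefore assume that every row starts at weight $1/\Lambda$, and that $y_s\le Ky_t$ and $q_t\le1/y_t$ for all $s,t\in[T]$.

*Step 2: types of rows.* Set
$$
\eta=\frac1{100KT},\qquad G=\eta^{-8},\qquad Q=G^4 .
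$$
The new coordinates form a block $E_0$ of dimension $Q^4$ and blocks $E_1,\dots,E_T$ of dimension $Q^2$. Take $1+Q^4+TQ^2$ columns of a Sylvester–Hadamard matrix of order $H\le4Q^4$. A *type* is obtained by multiplying the first column by $\sqrt{b_*}$, multiplying the columns of $E_j$ by $\sqrt{b_j}$, and stacking copies of the result.

If the rows of a type have equal weights with total $W$, they contribute $W\,\mathrm{diag}(b_*,b_0I,\dots,b_TI)$ to the information matrix. So the total information matrix is diagonal, and on $E_j$ it equals $\ell_j(\dim E_j)I$ for some number $\ell_j$. Every row of the type then has multiplier
$$
b_*q_t+\sum_jb_j/\ell_j .
$$
In particular, weights within a type remain equal.

For each $s\in[T]$, let $\rho_s,\gamma_s,x_{s,t},z_{s,t},p_{s,t}$ be given by Lemma 3.2. For a parameter $\xi\in[\frac12,\frac32]^T$ put $c_s=\xi_sy_s/p_{s,s}$. We use the following types. The last column defines the variables $\alpha,\hat x_s,\hat z_s,\hat p_s$.

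| Type | Nonzero coefficients | Total weight |
|---|---|---|
| anchor | $b_0=1$ | $Q^4\alpha$ |
| clock $s$ | $b_0=\rho_s,\ b_s=1/Q$ | $Q^3\hat x_s$ |
| switch $s$ | $b_s=1$ | $Q^2\hat z_s$ |
| pulse $s$ | $b_0=b_s=\gamma_s,\ b_*=c_s/Q$ | $Q\hat p_s$ |

The first diagonal entry of the information matrix is $\sum_sc_s\hat p_s$, and
$$
\ell_0=\alpha+\sum_s\Big(\frac{\rho_s\hat x_s}Q+\frac{\gamma_s\hat p_s}{Q^3}\Big),\qquad \ell_s=\hat x_s+\hat z_s+\frac{\gamma_s\hat p_s}Q .
$$
One step of the iteration is exactly
$$
\alpha'=\frac\alpha{\ell_0},\quad
\hat x_s'=\hat x_s\Big(\frac{\rho_s}{\ell_0}+\frac1{Q\ell_s}\Big),\quad
\hat z_s'=\frac{\hat z_s}{\ell_s},\quad
\hat p_s'=\hat p_s\Big(\frac{\gamma_s}{\ell_0}+\frac{\gamma_s}{\ell_s}+\frac{c_sq_t}Q\Big).\tag{3.4}
$$

We aim for the initial values $1,x_{s,1},z_{s,1},p_{s,1}$. By Lemma 3.2, the corresponding total weights $W$ lie in $[1,Q^4]$. Give each type $H\lceil\Lambda W/H\rceil$ rows. For $C_1$ large, (3.3) gives $\Lambda\ge HQ$, so each initial value has relative error at most $1/Q$. There are at most $2(3T+1)Q^4\Lambda$ rows in total. This gives the claimed counts, and the multiplicities do not depend on $\xi$.

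*Step 3: errors grow polynomially.* Put $\zeta=4G^3/Q=4/G$, so that $T^3\zeta\le\eta$. We claim that at each step $t\le T$,
$$
|\alpha-1|\le\frac{G^2}Q,\quad
\Big|\log\frac{\hat x_s}{x_{s,t}}\Big|\le t\zeta,\quad
\Big|\log\frac{\hat z_s}{z_{s,t}}\Big|\le t^2\zeta,\quad
\Big|\log\frac{\hat p_s}{p_{s,t}}\Big|\le t^3\zeta.\tag{3.5}
$$
This holds at $t=1$. Assume it at step $t$. Lemma 3.2 gives $\hat x_s\le2G$, $\hat p_s\le2$ and $\hat x_s+\hat z_s\ge1/(2G)$. Also $c_sq_t\le\frac92K\le G$. Hence
$$
0\le\ell_0-\alpha\le\frac{G^2}{2Q},\qquad
1\le\frac{\ell_s}{\hat x_s+\hat z_s}\le1+\frac{4G}Q,\qquad
\frac1{Q\ell_s}\le\frac{2G^3}Q\rho_s,\qquad
\frac{c_sq_t}Q\le\frac{G^2}Q\gamma_s .
$$
The first bound gives $|\ell_0-1|\le2G^2/Q$ and $|\alpha'-1|\le G^2/Q$. Substituting into (3.4) gives
$$
\hat x_s'=e^{\pm\zeta}\rho_s\hat x_s,\qquad
\frac1{\hat z_s'}=e^{\pm\zeta}\Big(1+\frac{\hat x_s}{\hat z_s}\Big),\qquad
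\hat p_s'=e^{\pm\zeta}\gamma_s\hat p_s\Big(1+\frac1{\hat x_s+\hat z_s}\Big),
$$
where $e^{\pm\zeta}$ denotes a factor in $[e^{-\zeta},e^\zeta]$. Compare this with (3.1). The three logarithmic errors at step $t+1$ are at most $(t+1)\zeta$, $(t^2+t+1)\zeta$ and $(t^3+t^2+1)\zeta$. This proves (3.5).

*Step 4: removing the error.* Let $f_t(\xi)$ be the value of $\sum_sc_s\hat p_s/y_t$ at step $t$. It is continuous in $\xi$. By (3.5), the term $s=t$ differs from $\xi_t$ by at most $3\eta$. Every other term is at most $\frac92K\cdot2\eta$. So
$$
|f_t(\xi)-\xi_t|\le9KT\eta<\tfrac12 .
$$
The map $\xi\mapsto\mathbf 1+\xi-f(\xi)$ therefore sends $[\frac12,\frac32]^T$ into itself. By Brouwer's theorem it has a fixed point, at which $f(\xi)=\mathbf 1$. For this $\xi$, the first diagonal entry is exactly $y_t$ at every step. ∎

**Theorem 3.4** (Prescribed ellipsoids). *Let $K\ge2$, and let $Y_1,\dots,Y_T$ be symmetric $k\times k$ matrices with $I\preceq Y_t\preceq KI$. If $d\ge k(KT)^C$ and $n/d\ge(KT)^C$, then some $n\times d$ matrix has $M(w^{(t)})=Y_t\oplus D_t$ for all $t\in[T]$, with $D_t$ diagonal.*

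*Proof.* Choose an orthonormal eigenbasis of each $Y_t$. Use these $kT$ vectors as virtual rows, with no ordinary rows. Their outer products sum to $TI$. At step $t$, give every vector weight $1/(2T)$, and add $\mu-\frac12$ to each vector of the $t$-th basis, where $\mu$ is its eigenvalue. Then $X_t=Y_t$.

All weights lie in $[1/(2T),K]$. With $K'=2KT$ we have $R/K'\le\Lambda\le RK'$, so (3.3) holds with parameter $K'$. Proposition 3.3 gives a matrix of size $k(KT)^{O(1)}$. Apply Lemma 2.2. ∎

## 4 Prescribed trajectories at bounded aspect ratio

When $R$ is small, (3.3) forces a virtual row to be very heavy at step 1. The next lemma neutralizes this by letting its weight enter only through its reciprocal.

**Lemma 4.1** (Prescribed environment). *Let $K\ge2$, and let $F_t,u_t>0$ for $t\in[T]$ satisfy*
$$
(1+1/K)\,u_1/R\ \le\ u_t\ \le\ K\min_{s\in[T]}u_s\qquad(2\le t\le T).
$$
*There are a driven system and a vector $a$ with the following property. If the extra term $F_taa^\top$ is included in $X_t$ at every step, then*
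$$
a^\top X_t^{-1}a=\frac{u_t}{1+F_tu_t}\qquad(t\in[T]).
$$
*The system has one virtual row, which Proposition 3.3 implements, and the total size is $(KT)^{O(1)}$.*

*Proof.* Let $N=\lceil2K\rceil+1$, $K'=3K^2$ and $1/\theta=3K(K'T)^{C_1}$. In $\mathbb R^{N+1}$, take ordinary rows $e_1,\dots,e_N$, the virtual row $e_{N+1}$, and
$$
a=\big(\sqrt{\alpha/N},\dots,\sqrt{\alpha/N},\,1\big),\qquad \alpha=(1-\theta)u_1/R .
$$
Define $h_1=1/R$ and
$$
\frac1{y_t}=u_t-\frac\alpha{h_t},\qquad h_{t+1}=1-\frac\alpha{Nh_t}\cdot\frac{F_t}{1+F_tu_t}.
$$

We first check that the $y_t$ are positive. We have $1/y_1=\theta u_1>0$. If $h_t,y_t>0$, then $\alpha/h_t<u_t$, so $h_{t+1}\ge1-1/N$. For $t<T$ it follows that
$$
\frac\alpha{h_{t+1}}\le\Big(1+\frac1{2K}\Big)\frac{u_1}R\le\frac{2K+1}{2K+2}\,u_{t+1}.
$$
By induction, $u_t/(3K)\le1/y_t\le u_t$ for $2\le t\le T$.

Give the virtual row the weights $y_t$. Suppose the ordinary rows have weight $h_t$ at step $t$. Then $X_t=B_t+F_taa^\top$, where $B_t=h_tI_N\oplus(y_t)$ and $a^\top B_t^{-1}a=u_t$. The Sherman–Morrison formula gives the stated value of $a^\top X_t^{-1}a$. It also shows that the next weight of each ordinary row is $h_{t+1}$.

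Finally, $y_2,\dots,y_T$ lie within a factor $K'$ of each other. Since $u_1/R\le u_2\le Ku_1$,
$$
\Lambda=\frac R{\theta u_1y_2}\in\Big[\frac1{3K\theta},\frac{KR}\theta\Big].
$$
So (3.3) holds with parameter $K'$, and the implementation has at most $R(KT)^{O(1)}$ rows. ∎

**Theorem 4.2** (The trajectories of a row). *For $w_2,\dots,w_{T+1}\in(0,1)$ define*
$$
r_t=\frac{w_{t+1}}{w_t(1-w_{t+1})}\cdot\frac{1-w_2}{w_2}\qquad(2\le t\le T).
$$

(a) *If these are the weights of a row at steps $2,\dots,T+1$ of (1.1), then every $r_t\ge1$.*

(b) *If $K\ge2$ and every $r_t$ lies in $[1+1/K,K]$, then for all $d\ge(KT)^C$ and $n\ge2d$ they are the weights of a row of an $n\times d$ matrix.*

*Proof.* Put $w_1=1/R$ and $u_t=w_{t+1}/(w_t(1-w_{t+1}))$ for $t\in[T]$. Then
$$
w_{t+1}=\frac{w_tu_t}{1+w_tu_t},\qquad r_t=\frac{Ru_t}{u_1}.
$$

(a) Call the row $a$. Since $w_2<1$, the other rows span $\mathbb R^d$. Let $B_t\succ0$ be their information matrix at step $t$. By Sherman–Morrison, $u_t=a^\top B_t^{-1}a$. All weights are at most $1$, so $B_t\preceq RB_1$ and $u_t\ge u_1/R$.

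(b) For $t\ge2$ we have $(1+1/K)u_1/R\le u_t\le Ku_1/R\le K\min_su_s$. Apply Lemma 4.1 with $F_t=w_t$, and add $a$ as an ordinary row. By induction its weight at step $t$ is $w_t$. Now apply Proposition 3.3 and Lemma 2.2. ∎

To study averages we need a row whose reciprocal score is linear along combinations of iterates. This holds if the row has a diagonal block to itself.

**Proposition 4.3** (Prescribed scores on a coordinate). *Let $\kappa\ge1$, $0<\delta\le\frac12$ and $R\ge8(\kappa/\delta)^2$. Let $\tau_1,\dots,\tau_T>0$ satisfy*
$$
\tau_1\cdots\tau_t\le(1-\delta)R,\qquad \tau_1\le\kappa\tau_t,\qquad \tau_{t+1}\le\kappa\tau_t
$$
*for all applicable $t$, and put $K=\max_t\tau_t/\min_t\tau_t$. If $d\ge(KT/\delta)^{C_2}$, then some $n\times d$ matrix has first row $e_1$ and block-diagonal information matrices $M(w^{(t)})$ with first block $(1/\tau_t)$, for $t\in[T]$. Consequently, for every rule $\lambda$,*
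$$
v_1(\bar w_\lambda)=\Big(\sum_t\lambda_t/\tau_t\Big)^{-1}.\tag{4.1}
$$

*Proof.* We may assume $\kappa\le K$. Put $\sigma=\kappa/\delta$ and $K_1=K/\delta$.

*Step 1: what the other rows must supply.* Let $w_1=1/R$ and $w_{t+1}=w_t\tau_t\le1-\delta$. The other rows must contribute
$$
m_t=\frac1{\tau_t}-w_t=\frac{1-w_{t+1}}{\tau_t}\in\Big[\frac\delta{\tau_t},\frac1{\tau_t}\Big]
$$
to the first diagonal entry. Set $m_{T+1}=m_T$. Then $m_t\le\sigma m_1$ and $m_{t+1}\ge m_t/\sigma$, and all $m_t$ lie within a factor $K_1$ of each other.

*Step 2: parameters.* Let
$$
r=\Big\lfloor\frac R{4\sigma}\Big\rfloor,\qquad F_t=\frac{2r}R\cdot\frac{m_t}{m_1},\qquad J=\lceil8\sigma K_1\rceil,\qquad c=\frac{m_1}{JF_1}.
$$
Since $1/(4\sigma)\le F_1\le1/(2\sigma)$, we have $2/J\le F_t\le\frac12$. Define
$$
\phi_t=F_{t+1}-\frac{1-w_{t+1}}J\in\Big[\frac{F_{t+1}}2,F_{t+1}\Big],\qquad u_t=\frac{\phi_t}{F_t(1-\phi_t)}.
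$$
Then $u_t$ is within a factor $2$ of $m_{t+1}/m_t$. Hence $1/(2\sigma)\le u_t\le2K_1$ and $u_1\le2\sigma$. As $R\ge8\sigma^2$, this gives $u_t\ge2u_1/R$. So Lemma 4.1 applies with parameter $4\sigma K_1$.

*Step 3: the matrix.* Take the row $e_1$ and, on disjoint further coordinates, $J$ copies of the system from Lemma 4.1. To each copy add $2r$ ordinary *feeder* rows, half equal to $a+\sqrt c\,e_1$ and half to $a-\sqrt c\,e_1$. Here $a$ is the vector belonging to that copy.

We claim that at step $t$ the row $e_1$ has weight $w_t$ and each feeder has weight $F_t/(2r)$. This holds at $t=1$. Suppose it holds through step $t$. The cross terms of the feeders cancel, so each copy receives the extra term $F_taa^\top$, and the first block equals
$$
w_t+JcF_t=w_t+m_t=1/\tau_t .
$$
The row $e_1$ therefore moves to weight $w_{t+1}$. The feeders of a copy have equal scores, and their total weight becomes
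$$
cF_t\tau_t+\frac{F_tu_t}{1+F_tu_t}=\frac{1-w_{t+1}}J+\phi_t=F_{t+1}.
$$
This proves the claim. After Proposition 3.3, the size is $(KT/\delta)^{O(1)}$, and Lemma 2.2 completes the construction. Equation (4.1) follows because $M$ is linear in $w$. ∎

**Remark 4.4** (The order $\kappa^2$ is necessary). Proposition 2.1(b) gives $w_i^{(3)}\ge(w_i^{(2)})^2$. Cauchy–Schwarz on the first diagonal entries then gives $\tau_2^{-2}\le R/(\tau_1\tau_3)$. So realizing $(1,1/\kappa,1)$ on a coordinate requires $R\ge\kappa^2$.

## 5 The worst case of an averaging rule

We now optimize over trajectories and prove Theorem 1.3. For a rule $\lambda>0$, let $\lambda_{\min}=\min_t\lambda_t$. Let $\kappa(\lambda)\ge1$ be the largest of the ratios $\lambda_1/\lambda_t$ and $\lambda_{t+1}/\lambda_t$. For example, linear weights have $\kappa(\lambda)=2$.

**Lemma 5.1** (Duality). *For $\lambda>0$ and $R\ge1$,*
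$$
\Psi_R(\lambda)=\max\Big\{-\log\sum_t\frac{\lambda_t}{\tau_t}\ :\ \tau>0,\ \ \tau_1\cdots\tau_t\le R\ \text{ for all }t\in[T]\Big\}.
$$
*A maximizer satisfies $\tau_1\le\kappa(\lambda)\tau_t$, $\tau_{t+1}\le\kappa(\lambda)\tau_t$ and $\max_t\tau_t/\min_t\tau_t\le\lambda_{\min}^{-2}$.*

*Proof.* Let $\tau$ be feasible and $\nu$ a nonincreasing probability vector, and put $\nu_{T+1}=0$. Jensen's inequality and summation by parts give
$$
-\log\sum_t\frac{\lambda_t}{\tau_t}
\le\mathrm{KL}(\nu\|\lambda)+\sum_t(\nu_t-\nu_{t+1})\log(\tau_1\cdots\tau_t)
\le\mathrm{KL}(\nu\|\lambda)+\nu_1\log R.\tag{5.1}
$$

For the converse, minimize $\sum_t\lambda_t/\tau_t$ in the variables $\log\tau_t$. The constraints are linear and the feasible sublevel sets are compact, so the minimum $V$ is attained. The optimality conditions read $\lambda_t/\tau_t=\sum_{j\ge t}\mu_j$, where $\mu_j\ge0$ vanishes unless constraint $j$ is tight. Thus $\nu_t=\lambda_t/(V\tau_t)$ is a nonincreasing probability vector, and it makes both inequalities in (5.1) equalities.

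It remains to bound the ratios. Monotonicity of $\nu$ gives $\tau_1/\tau_t\le\lambda_1/\lambda_t$. Call $t<T$ a *drop* if $\nu_t>\nu_{t+1}$. At a drop, constraint $t$ is tight, so $\tau_t\ge1\ge\tau_{t+1}$. At any other $t<T$, we have $\tau_{t+1}/\tau_t=\lambda_{t+1}/\lambda_t$. This proves the first two bounds.

If there are drops, the first gives $V\nu_1\le1$ and the last gives $V\nu_T\ge\lambda_{\min}$. If there are none, $\nu_1=\nu_T$. In both cases $\nu_1/\nu_T\le1/\lambda_{\min}$, and the third bound follows from $\tau_t=\lambda_t/(V\nu_t)$. ∎

**Theorem 5.2** (The worst case of a rule). *Let $\lambda>0$ be a rule. Every $n\times d$ matrix of rank $d$ satisfies $\log\Gamma(\bar w_\lambda)\le\Psi_R(\lambda)$. If*
$$
0<\delta\le\tfrac12,\qquad R\ge8(\kappa(\lambda)/\delta)^2,\qquad d\ge(\delta\lambda_{\min})^{-C},
$$
*then some such matrix satisfies*
$$
\log\Gamma(\bar w_\lambda)\ \ge\ \Psi_{(1-\delta)R}(\lambda)\ \ge\ \Big(1-\frac{2\delta}{\log R}\Big)\Psi_R(\lambda).
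$$

*Proof.* By Proposition 2.1(b), the scores $\tau_t=v_i(w^{(t)})$ of any nonzero row are feasible in Lemma 5.1. By Proposition 2.1(c), $1/v_i(\bar w_\lambda)\ge\sum_t\lambda_t/\tau_t$. This proves the upper bound.

For the lower bound, take a maximizer in Lemma 5.1 with $(1-\delta)R$ in place of $R$. It meets the hypotheses of Proposition 4.3, with $KT\le\lambda_{\min}^{-3}$. Now use (4.1). The last inequality follows from (1.2), since $\mathrm{KL}\ge0$ and $\log(1-\delta)\ge-2\delta$. ∎

**Corollary 5.3** (Uniform and late-weighted rules). *Let $\lambda>0$.*

(a) *If $\lambda$ is not uniform, its worst case is strictly larger than that of the uniform average for all sufficiently large $R$ and $d$.*

(b) *If $\lambda$ is nondecreasing, then $e^{\Psi_R(\lambda)}=R^{1/T}\,\mathrm{AM}(\lambda)/\mathrm{GM}(\lambda)$, where $\mathrm{AM}$ and $\mathrm{GM}$ are the arithmetic and geometric means.*

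(c) *Fix $a>0$ and an integer $R\ge32\cdot4^a$, and let $d\ge T^{C(a+1)}$. The worst-case value of $\Gamma$ for $\lambda_t\propto t^a$ tends to $e^a/(a+1)$ as $T\to\infty$.*

*Proof.* (a) We have
$$
\Psi_R(\lambda)-\frac{\log R}T=\min_\nu\Big\{\mathrm{KL}(\nu\|\lambda)+\Big(\nu_1-\frac1T\Big)\log R\Big\}.
$$
For $R>1$, both terms are nonnegative, and they vanish together only if $\lambda=\nu$ is uniform. The minimum is nondecreasing in $R$, so it is at least some $c_\lambda>0$ for all $R\ge2$. Apply Theorem 5.2 with $-\log(1-\delta)<Tc_\lambda$.

(b) Uniform $\nu$ in (1.2) gives the upper bound. The sequence $\tau_t=R^{1/T}\lambda_t/\mathrm{GM}(\lambda)$ has partial products at most $R^{t/T}$, and it gives the same value in Lemma 5.1.

(c) Here $\kappa(\lambda)=2^a$ and $\lambda_{\min}\ge T^{-a-1}$. Apply Theorem 5.2 with $\delta=\frac12$, and then (b). The numbers $1^a,\dots,T^a$ have arithmetic mean asymptotic to $T^a/(a+1)$ and geometric mean asymptotic to $(T/e)^a$. ∎

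## 6 The price of escaping the averaging barrier

A rule can be very accurate on $A_\star$ only by nearly ignoring the early iterates. We quantify this and then prove Theorem 1.4.

**Lemma 6.1** (Early iterates remain visible). *On $A_\star$, every rule satisfies $\Gamma(\bar w_\lambda)-1\ge\frac18\sum_t\lambda_t3^{-t}$.*

*Proof.* Since $A_\star^\top A_\star=\mathrm{diag}(6,3)$, the second row has $v_2(\mathbf 1)=\frac13$. Proposition 2.1(b) gives $w_2^{(t)}\ge3^{-t}$.

Write $w=\bar w_\lambda$, $M=M(w)$ and $M^\star=M(w^\star)$. Then
$$
\mathrm{Tr}(M^{-1}M^\star)=\sum_iw_i^\star v_i(w)\le2\Gamma(w),\qquad
\mathrm{Tr}\big((M^\star)^{-1}M\big)=\sum_iw_iv_i(w^\star)=2-\frac{w_2}4 .
$$
The product of these traces is at least $4$ by Cauchy–Schwarz. Hence $\Gamma(w)\ge(1-w_2/8)^{-1}\ge1+w_2/8$. ∎

**Theorem 6.2** (The trade-off). *Let $n=128d$ and $d\ge T^C$, and let $k$ be an integer with $\log_2d\le k\le T/2$.*

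(a) *If a rule has $\Gamma(\bar w_\lambda)\le1+9^{-k}$ on $A_\star$, then it has $\Gamma(\bar w_\lambda)\ge n^{ck/T}$ on some $n\times d$ matrix, where $c>0$ is an absolute constant.*

(b) *The uniform average of $w^{(k+1)},\dots,w^{(T)}$ has $\Gamma\le1+O(0.8^k)$ on $A_\star$, and $\Gamma\le n^{2k/T}$ on every $n\times d$ matrix of rank $d$.*

*Proof.* (a) By Lemma 6.1, $\mu:=\lambda_1+\dots+\lambda_k\le8\cdot3^{-k}$. Let $b=\lfloor(\log_2d)/(2C_2)\rfloor\le k$. Define
$$
L_t=\begin{cases}2^{\min\{b,\,k+1-t\}},&t\le k,\\1,&t>k,\end{cases}\qquad
g=(L_1\cdots L_T)^{1/T},\qquad \tau_t=g/L_t .
$$
The sequence $\tau$ is nondecreasing with product $1$, so its partial products are at most $1$. Its consecutive ratios are at most $2$, and $\max\tau/\min\tau=2^b$. For $C$ large we have $d\ge(2^{b+1}T)^{C_2}$. So Proposition 4.3 applies with $\kappa=2$ and $\delta=\frac12$, and gives a matrix with
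$$
\Gamma(\bar w_\lambda)\ge\frac g{\sum_t\lambda_tL_t}\ge\frac g{1+2^b\mu}.
$$
Since $\min\{b,j\}\ge jb/k$ for $j\le k$, we have $\log_2g\ge kb/(2T)$. For $C$ large, we also have $b\ge4$ and $2^b\mu\le8(2/3)^k\le8d^{-1/2}\le1/T$. Therefore
$$
\log\Gamma(\bar w_\lambda)\ge\frac{kb\log2}{2T}-\frac1T\ge\frac{kb}{4T}.
$$
As $b=\Omega(\log n)$, this proves (a).

(b) The bound on $A_\star$ follows from Theorem 2.3 and convexity. For a general matrix, change coordinates so that $A^\top A=I$. Let $\bar w$ be the average, and let row $i$ attain $\Gamma(\bar w)$. Then
$$
\Gamma(\bar w)\le\|a_i\|^2\,\mathrm{Tr}\,M(\bar w)^{-1}=v_i(\mathbf 1)\sum_jv_j(\bar w)\le n\,v_i(\mathbf 1)\,\Gamma(\bar w).
$$
So $v_i(\mathbf 1)\ge1/n$, and Proposition 2.1(b) gives $w_i^{(k+1)}\ge n^{-k}$. The scores of row $i$ at steps $k+1,\dots,T$ thus have product at most $n^k$. By Proposition 2.1(c), $v_i(\bar w)$ is at most their harmonic mean, which is at most $n^{k/(T-k)}$. ∎

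In particular, a family of rules with error $e^{-\Omega(T)}$ on $A_\star$ has worst-case factor $n^{\Omega(1)}$ on matrices of size polynomial in $T$. On the same matrices, the uniform average has factor at most $128^{1/T}$.

**Remark 6.3** (Degeneracy plays no role). Our matrices contain repeated and zero rows. However, the first $T$ iterates and $\Gamma(\bar w_\lambda)$ depend continuously on a full-rank $A$. The lower bounds on $\Gamma$ therefore hold, with arbitrarily small loss, on an open set of matrices. No genericity assumption removes them.

## 7 Discussion and open problems

**What an implementation should keep.** The averaging barrier of [LYJ+26] and the guarantee of [CCLY19] both come from the weight placed on early iterates. An implementation can have the benefits of both by keeping the uniform average and a suffix average, evaluating $\Gamma$ on each, and returning the better one. Theorem 6.2 shows that no single rule fixed in advance can replace this comparison.

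**Where the problem now stands.** Our results describe the regime in which the dimension is a large power of $T$. Two quantitative questions remain.

**Open Problem 7.1** (The dimension). What is the smallest exponent of $T$ for which Theorem 4.2(b) holds with $K$ fixed? Is nearly linear dimension enough?

**Open Problem 7.2** (Small aspect ratios). Determine the worst case of a rule when $n/d\ll\kappa(\lambda)^2$. Theorem 4.2 still describes the possible scores there, but by Remark 4.4 they cannot always be placed on a single coordinate.
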